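# Minimax Regret of Safe Pricing for Resource Allocation with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operators of power and transportation networks steer demand through prices, and they must respect network limits while they learn how users react. Hutchinson, Turan and Alizadeh modeled this as a bandit problem in which each of $n$ users responds through an unknown mix of $m$ known monotone signatures. They obtained regret $\tilde{\mathcal O}(n^{5/3}T^{2/3})$ over $T$ days with no constraint violation. We determine the minimax regret of this problem up to logarithmic factors. For i.i.d. noise and a small safety margin, with the other constants fixed, it is the smaller of $nT$ and
$$n^2\sqrt{\min\{m,n\}\,T}+\min\{n^{5/4}\sqrt{mT},\ n^{9/8}T^{3/4}\}.$$
For fixed $m$ this is of order $n^2\sqrt T$. That rate also holds under martingale noise, and when the utilities are the unknown ones of self-interested users. No minimum-eigenvalue condition is needed.

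## I. Introduction

A coordinator who posts prices in a safety-critical network learns about its users only from what they consume. Each experiment with prices is therefore also a decision that could overload the network. Hutchinson, Turan and Alizadeh [1] formalized this task in two ways. In *Safe Price Response* (SPR) the coordinator chooses the utilities. In *Safe Utility Maximization* (SUM) they are the users' private utilities. For both problems, [1] gives regret $\tilde{\mathcal O}(n^{5/3}T^{2/3})$ by first exploring at prices known to be safe. The bound deteriorates as the smallest eigenvalue $\lambda_-$ of the exploration design decreases.

Two difficulties stand in the way of a better rate. First, a response can be flat over a range of prices and then rise steeply, so a price cut must be certified before it is tried. Second, the constraints can have coefficients of both signs, so consuming too little can be as unsafe as consuming too much. The users must then approach the optimum together. Each difficulty contributes one term to the minimax regret.

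Our contributions are the following.

- We give an SPR algorithm that is safe on all days with high probability. Its regret is $\tilde{\mathcal O}(n^2\sqrt T)$ for fixed $m$, and it grows at most like $T^{3/4}$ however large $m$ is (Theorem 1).
- We prove a lower bound that, for i.i.d. noise and small margins, matches this guarantee in $n$, $m$, $T$ and the problem constants, up to logarithms (Theorem 2).
- We give a SUM algorithm with regret $\tilde{\mathcal O}(n^2m\sqrt T)$, which is optimal in $n$ and $T$. It needs no differentiability or strict monotonicity of the response (Theorem 3).

*Related Work:* The exploration phase of [1] follows the safe linear bandit method of [2]. It also gives $\tilde{\mathcal O}(T^{2/3})$ regret for more general constraint sets [3]. Square-root regret is known for safe linear bandits with convex or star-convex action sets [4]–[6], and for action sets that contain a ball around the safe action and radial segments near the constraint boundary [7]. Those analyses scale a feature vector toward a safe one. Here the attainable features of a user form a curve, so such scaling is generally impossible.

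The closest square-root result is that of Losalka and Scarlett [9]; see also [8], [10]. They raise a monotone variable until its upper confidence bound meets a threshold. For one user with an upper limit on consumption, this gives $\tilde{\mathcal O}(m\sqrt T)$ regret. Our scouting routine and our SUM margin rule build on that idea. Their results do not cover coupled users, and Theorem 1 improves the dependence on $m$ even for one user. For noiseless feedback and smooth, strongly concave utilities, [11] obtains logarithmic regret. From it we take the use of shrunk feasible sets with prices serving as gradients.

We also use the confidence sets of [12], the separation of data into independent layers [13], noisy bisection [14], and random delays for avoiding congestion [15].

*Organization:* Section II treats SPR and Section III treats SUM. Full proofs are in the Appendix.

*Notation:* We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|v\|_V=\sqrt{v^\top Vv}$. The relations $\preceq$ and $\succ$ are entrywise. The symbol $\tilde{\mathcal O}$ hides universal constants and polylogarithmic factors.

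## II. The Safe Price Response (SPR) Problem

### A. Problem Setup

On day $t\in[T]$ the coordinator posts prices $\gamma^t\in\mathbb R^n$. User $i$ has mean consumption
$$x_i^t=x_i(\gamma_i^t)=h_i(\gamma_i^t)^\top\theta_i^*,$$
where $h_i$ is known and $\theta_i^*$ is not. The coordinator observes $x_i^t+\mu_i^t$. A price vector is *feasible* if its mean consumption lies in the known compact polytope $\bar E=\{x:Ax\preceq c\}$, where $A=(a_{ji})$. Let $E=\bar E\cap\mathbb R^n_+$. Let $\mathcal F_{t-1}$ be the history of all users up to and including the prices of day $t$.

**Assumption 1.** $\mathbb E[\exp(\alpha\mu_i^t)\mid\mathcal F_{t-1}]\le\exp(\alpha^2\sigma^2/2)$ for all $\alpha\in\mathbb R$, $i$ and $t$.

We call the noise *i.i.d.* if, in addition, the vectors $\mu^t$ have a common law and each is independent of $\mathcal F_{t-1}$. Their coordinates may be correlated.

**Assumption 2.** The known utilities $f_i$ are strictly increasing and $M$-Lipschitz on the coordinate projections of $E$.

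**Assumption 3.** Each $\theta_i^*\in\mathbb R^m_+$ is nonzero, and $\|\theta_i^*\|\le S$. Each entry of $h_i:\mathbb R\to\mathbb R^m_+$ is continuous and non-increasing, with limit $\infty$ at $-\infty$ and limit $0$ at $\infty$. Every feasible $\gamma$ satisfies $\|h_i(\gamma_i)\|\le L$.

**Assumption 4.** $|a_{ji}|\le\kappa$ and $c_j\ge\zeta>0$ for all $i,j$.

**Remark 1.** In [1], some price is assumed to have slack $\zeta$ for all nonnegative parameters of norm at most $S$. Taking the parameters to be zero gives $c_j\ge\zeta$. The bound $L$ is imposed there on a larger set of prices, and the signatures are required to be linearly independent. We need neither condition. The noise condition in [1] is written for each user's own history, and Remark 2 gives a result under that reading too.

By the intermediate value theorem, every positive point of $E$ is induced by a feasible price. Such points are dense in $E$. Hence $E\subseteq[0,LS]^n$, and an optimal consumption $x^*\in\arg\max_{x\in E}\sum_if_i(x_i)$ can be found without knowing $\theta^*$. What must be learned is which prices produce it. The regret is
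$$R_T=\sum_{t=1}^T\sum_{i=1}^n\big[f_i(x_i^*)-f_i(x_i^t)\big].$$

We use the abbreviations
$$B=LS,\qquad r=\zeta/\kappa,\qquad \rho=nB/r,\qquad \bar n=\min\{n,\sqrt\rho\},\qquad \iota=\log(1+TB^2/\sigma^2).$$
We set $\omega=\min\{m,\rho\}$ if the noise is known to be i.i.d., and $\omega=\min\{m^2,\rho\}$ otherwise.

### B. Proposed Algorithm

By Assumption 4, for $\lambda\in[0,1]$,
$$x\succeq0,\quad\|x-(1-\lambda)x^*\|_1\le\lambda r\quad\Longrightarrow\quad x\in E.\tag{1}$$
The algorithm moves a target $y=(1-\lambda)x^*$ toward $x^*$ in small steps. At each step, *scouting* finds for each user an interval of prices that brackets its target. *Alignment* then refines these prices until the total error is small.

*Parameters.* For $\delta\in(0,1)$, let $K=\lceil\log_22T\rceil$, $H=\lceil\log_22n\rceil$ and $\chi=2+\log(2T^2/\delta)$. Let $D$ be the least positive integer for which $C=48DH+8\chi$ satisfies $2^{D/2}\ge2^KC\rho$. Put $G=2^D$, $J=\lceil C\rho\rceil$, $Z=n(K+KJDH+T)$, $\nu=\sigma^2/S^2$, and
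$$\beta_0=\sigma\Big(1+\sqrt{2\log(4ZGT/\delta)}\Big),\qquad\beta_1=\sigma\Big(1+\sqrt{m\iota+2\log(2Z/\delta)}\Big).$$

*Grid.* For each $g\in[G]$, fix a price at which $\|h_i\|^2=gL^2/G$, and call its feature vector $\phi_i(g)$. To *post $g$* means to post this price. Put $\phi_i(0)=0$ and $x_i[g]=\phi_i(g)^\top\theta_i^*$. The point $0$ is never posted.

*Records.* A record of user $i$ is a list of features $\phi_\tau$ and corresponding observations $o_\tau$. With $V=\nu I+\sum_\tau\phi_\tau\phi_\tau^\top$, its estimate and width at $g$ are
$$\hat x(g)=\phi_i(g)^\top V^{-1}\sum_\tau\phi_\tau o_\tau,\qquad w(g)=\beta\|\phi_i(g)\|_{V^{-1}}.$$
We use $\beta=\beta_0$ unless stated otherwise.

Each user also has a *holding point*. On any day, the users named by the running routine are called *movers*. All others receive their holding points, and their observations are discarded. The algorithm is cut off after day $T$.

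**Algorithm 1: Scout and Align**

1. Set every $u_i=0$ and every holding point to $1$.
2. For each phase $k=0,\dots,K-1$, set $s=2^{-k}r/C$. For each user, open a new scouting record and set $u_i^0=u_i$ and $v_i=u_i+1$. Then, for each step $j=1,\dots,J$:
   - Set $\lambda=2^{-k}(1-j/(2J))$ and $y=(1-\lambda)x^*$.
   - Scout. Then let $u_i$ be the largest $g$ with $u_i^0<g<v_i$ and stored estimate $\tilde x_i[g]\le y_i-s$. If there is none, let $u_i=u_i^0$.
   - Align, and make the outputs the new holding points.
3. Post the holding points on all remaining days.

*Scouting.* The *walk* of user $i$ toward a goal $y_i'$ repeats the following with its scouting record.

- If $w(v_i)>s$, post $v_i$ for one day and record the observation.
- Otherwise store $\tilde x_i[v_i]=\hat x(v_i)$. Stop if $\tilde x_i[v_i]\ge y_i'+s$ or $v_i=G$. If neither holds, increase $v_i$ by one.

If $\rho\ge\min\{m,n^2\}$, scouting is *sequential*: the users walk one after another, with $y'=y$.

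If $\rho<\min\{m,n^2\}$, scouting is *parallel*. Let $P=\lceil n/\sqrt\rho\rceil$, $\epsilon=s/P$ and $N=\lceil\beta_0^2/\epsilon^2\rceil$. To *measure* a point is to post it for $N$ days and take the estimate of a fresh record. Scouting is called only at the first step of a phase and every $\lfloor n/P\rfloor$ steps thereafter, with $y'=y+\epsilon\mathbf 1$. A call has $P$ slots and runs in cycles of $2N$ days.

- At the start of a cycle, free slots go to the next unserved users.
- A user that receives a slot first waits for a number of cycles drawn uniformly from $\{0,\dots,n-1\}$.
- In each later cycle it continues its walk for $N$ days, pauses, and measures the last point posted.
- It finishes when its walk stops or a measurement is at least $y_i'+\epsilon$. Its slot is freed at the end of that cycle.

In the parallel case, each phase ends by tightening the intervals $[u_i,v_i]$, one user at a time. While $v_i-u_i>1$, measure a midpoint. It replaces $u_i$ if the result is at most $y_i-\epsilon$, and replaces $v_i$ otherwise. We count these days as scouting days.

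*Alignment.* User $i$ has a separate record for each *layer* $(d,\ell)\in[D]\times[H]$. If $\omega=\rho$, this record is opened afresh whenever the layer is reached. If $\omega<\rho$, it is kept for the whole phase, and it uses $\beta_1$ unless the noise is known to be i.i.d.

All users start active, with brackets $[\underline g_i,\overline g_i]=[u_i,v_i]$. For $d=1,\dots,D$:

1. Each active user sets $q_i=\lceil(\underline g_i+\overline g_i)/2\rceil$ and becomes *undecided*.
2. For $\ell=1,\dots,H$, put $\epsilon_\ell=2^{-\ell}s$ and use the records of layer $(d,\ell)$.
   - While at least $2^\ell$ undecided users have $w(q_i)>\epsilon_\ell$, post $q_i$ to the first $2^\ell$ of them for one day and record their observations.
   - Each undecided user that still has $w(q_i)>\epsilon_\ell$ retires with output $q_i$.
   - Each other undecided user sets $\overline g_i=q_i$ if $\hat x(q_i)>y_i+\epsilon_\ell$, or $\underline g_i=q_i$ if $\hat x(q_i)<y_i-\epsilon_\ell$. In either case it becomes decided.
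3. Users still undecided retire with output $q_i$.

Users still active after depth $D$ output $\overline g_i$.

### C. Regret Analysis

Define
$$\Psi(\omega)=M\rho\Big[\sigma n\sqrt{\omega T}+\min\Big\{\sigma\sqrt{\bar nmT},\ \bar n^{1/4}\sqrt{\sigma B}\,T^{3/4}\Big\}\Big].$$

**Theorem 1.** *Let Assumptions 1–4 hold with $r\le\min\{\sigma,B\}$. With probability at least $1-\delta$, every price vector posted by Algorithm 1 is feasible and*
$$R_T\le\min\{MnBT,\ \tilde{\mathcal O}(\Psi(\omega))\}.$$
*The hidden factor is polylogarithmic in $n$, $T$, $\rho$, $1/\delta$ and $1+B/\sigma$.*

The condition on $r$ can always be met by lowering $\zeta$. When only $n$ and $T$ vary, $\rho$ is proportional to $n$, and the bound is $\tilde{\mathcal O}(\min\{nT,n^2\sqrt T\})$. The rate in [1, Theorem 2] is a weighted geometric mean of these two terms:
$$n^{5/3}T^{2/3}=(nT)^{1/3}(n^2\sqrt T)^{2/3}.$$
The new rate is therefore never larger. It also does not involve $\lambda_-$. Theorem 1 rests on the following lemma.

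**Lemma 1.** *Under the assumptions of Theorem 1, the following holds for all phases with probability at least $1-\delta$. On every day of phase $k$, $\|x^t-y\|_1\le2^{-k-1}r$. The holding points at the end of the phase satisfy the same bound. The number of days in the phase is*
$$\tilde{\mathcal O}\Big(\frac{\sigma^2}{s^2}\Big[n^2\omega+\bar n\min\Big\{m,\frac{B^2}{s^2}\Big\}\Big]\Big).$$

*Proof sketch:* The points visited by a walk are determined by widths alone. The observations only decide where the walk pauses, so fixed-design confidence bounds apply. In alignment, $2^\ell$ users are sampled together only when each is already within $O(2^{-\ell}s)$ of its target. If fewer than $2^\ell$ users need samples, their total error is $O(s)$ and they are left as they are. Thus the system never waits for a few slow users to reach high accuracy. Appendix A has the details.

The next theorem shows that both terms of $\Psi$ are necessary.

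**Theorem 2.** *Let $n\ge2$, $m\ge3$ and $r\le10^{-5}B$. For every policy, possibly randomized, there is an instance satisfying Assumptions 1–4, with independent $\mathcal N(0,\sigma^2)$ noise, on which the following has probability more than $0.1$: either an infeasible price vector is posted, or*
$$R_T\ge\frac{c_0}{\sqrt{\log(nm)}}\min\big\{MnBT,\ \Psi(\min\{m,\rho\})\big\}.$$
*Here $c_0>0$ is a universal constant.*

The proof is in Appendix B. Where both theorems apply, they match up to logarithms for i.i.d. noise. Under Assumption 1 alone, they match when $m$ is bounded or $m\ge\rho$. In either noise model, the rate in $m$ and $T$ is $\min\{\sqrt{mT},T^{3/4}\}$. The exponent $3/4$ is consistent with [1], whose constant grows with $m$ and $1/\lambda_-$.

## III. Safe Utility Maximization (SUM) Problem

### A. Problem Setup

The utilities are now unknown, and so is $x^*$. We know only that $x_i(\gamma_i)$ maximizes $f_i(x)-\gamma_ix$. Thus, for every consumption $x$,
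$$f_i(x)-f_i(x_i(\gamma_i))\le\gamma_i\,\big(x-x_i(\gamma_i)\big).\tag{2}$$
Prices lie in $(0,\Gamma]$, and $x^*$ is the consumption at the best feasible price vector in this range. The following replaces Assumptions 2–4.

**Assumption 5.**

- Each entry of $h_i:(0,\Gamma]\to\mathbb R^m_+$ is continuous and non-increasing, with limit $\infty$ at $0$.
- Feasible prices satisfy $\|h_i(\gamma_i)\|\le L$, and $|a_{ji}|\le\kappa$.
- A known convex set $\Theta_i\subseteq\{\theta\succeq0:\|\theta\|\le S\}$ contains $\theta_i^*$ and some positive vector.
- A known price vector $\gamma^0$ satisfies every constraint with slack $\zeta>0$ for all parameters in $\prod_i\Theta_i$.

These conditions follow from Assumptions 5–7 of [1], under which every feasible price is at most $\Gamma$.

### B. Proposed Algorithm

The algorithm posts the market-clearing prices of an estimated model. It chooses the safety margin to equal the uncertainty at those same prices. Let $V_i$ and $\hat\theta_i$ be the Gram matrix and ridge estimate formed from all past data of user $i$, with regularizer $\nu$. Let $\beta_2=\sigma\big(2+\sqrt{m\iota+2\log(n/\delta)}\big)$.

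**Algorithm 2: Self-Consistent Margin.** On each day:

1. Pick $\check\theta_i\in\Theta_i$ with $\check\theta_i\succ0$ and $\|\check\theta_i-\hat\theta_i\|_{V_i}\le\beta_2$. Put $\check x_i(\gamma)=h_i(\gamma)^\top\check\theta_i$ and
$$w_i(\gamma)=\min\{2\beta_2\|h_i(\gamma)\|_{V_i^{-1}},\ S\|h_i(\gamma)\|\}.$$
2. Let $\check f_i$ be an antiderivative of $y\mapsto\max\{\gamma\in(0,\Gamma]:\check x_i(\gamma)\ge y\}$.
3. For $\lambda\in[0,1]$, let $y(\lambda)$ maximize $\sum_i\check f_i(y_i)$ over
$$Y_\lambda=\{y\succeq\check x(\Gamma\mathbf 1):Ay\preceq c-\lambda\zeta\mathbf 1\}.$$
   For $\lambda\in[1,2]$, let $y(\lambda)$ move linearly from $y(1)$ to $\check x(\gamma^0)$.
4. Let $W(\lambda)=\sum_iw_i(\gamma_i)$ for any $\gamma$ with $\check x(\gamma)=y(\lambda)$. Find the least $\lambda$ with $W(\lambda)\le r\min\{\lambda,1\}$.
5. If there is no such $\lambda$, post $\gamma^0$. Otherwise post a $\gamma$ with $\check x(\gamma)=y(\lambda)$. When $\lambda\le1$, choose it so that $\gamma^\top(z-y(\lambda))\le0$ for all $z\in Y_\lambda$.

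### C. Regret Analysis

**Theorem 3.** *Let Assumptions 1 and 5 hold. With probability at least $1-\delta$, Algorithm 2 is well defined, posts only feasible prices, and has*
$$R_T\le2\Gamma(2\rho+1)\,n\Big(\beta_2\sqrt{2m\iota T}+Bm\iota\Big).$$
*Moreover, Theorem 2 holds for SUM with $M=\Gamma/2$.*

The proof is in Appendix C. The upper bound is $\tilde{\mathcal O}(n^2m\sqrt T)$, compared with $\tilde{\mathcal O}(n^{5/3}T^{2/3})$ in [1, Theorem 3]. By (2), only the estimation error at the posted prices matters. This is why no bound on the slope of the response appears.

**Remark 2.** Algorithm 2 also solves SPR, given a price vector $\gamma^0$ with slack $\zeta$ as in [1]. Use the path $y(\lambda)=(1-\lambda)x^*+\lambda\check x(\gamma^0)$ on $[0,1]$ and drop the last requirement of step 5. The upper bound of Theorem 3 then holds with $M$ in place of $\Gamma$. It holds for every $\zeta>0$, and it needs the noise condition only for each user's own history.

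## IV. Conclusion

We have determined the minimax regret of safe pricing with a parametric monotone response, up to logarithms, for i.i.d. noise and small margins. It splits into the cost of certifying price cuts and the cost of keeping the users aligned. For a fixed number of signatures, both SPR and SUM have regret of order $n^2\sqrt T$ over long horizons.

Some limitations remain. Under general martingale noise with $m<\rho$, the SPR bounds differ by a factor of at most $\sqrt m$, apart from logarithms. The dependence on $m$ in SUM is also not settled. The lower bound uses exponentially many constraints with mixed signs, so restricted networks may allow a better dependence on $n$. Finally, our arguments use one scalar price per user and do not cover the multi-period demand response model simulated in [1].

## Appendix

We use [12, Theorem 2] in the following form. Suppose the features are predictable, the noise is conditionally $\sigma$-subgaussian, and $\|\theta^*\|\le S$. Then, with probability at least $1-\delta'$, the ridge estimate satisfies at all times
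$$\|\hat\theta-\theta^*\|_V\le\sigma\sqrt{\log(\det V/\nu^m)+2\log(1/\delta')}+\sqrt\nu S.\tag{3}$$
Here $\sqrt\nu S=\sigma$. For at most $T$ features of norm at most $L$, the matrix determinant lemma gives
$$\sum_\tau\log\big(1+\|\phi_\tau\|^2_{V_{\tau-1}^{-1}}\big)=\log(\det V/\nu^m)\le m\iota.\tag{4}$$

### A. Proof of Theorem 1

#### 1) The grid

The features of a user are nonnegative and totally ordered. Hence, for $g\le g'$,
$$\|\phi_i(g')-\phi_i(g)\|^2\le\|\phi_i(g')\|^2-\|\phi_i(g)\|^2=(g'-g)L^2/G.\tag{5}$$
In every phase, this gives
$$0\le x_i[g+1]-x_i[g]\le B2^{-D/2}\le s/n.$$
Every feasible price has feature at most $\phi_i(G)$, so $x_i[G]\ge x_i^*$. At each step, each target $y_i$ increases by at most $2^{-k}B/(2J)\le s/n$.

#### 2) The records

**Lemma 2.** *With probability at least $1-\delta/2$, every record of every user $i$ satisfies $|\hat x(g)-x_i[g]|\le w(g)$ for all $g$ and at all times.*

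*Proof.* At most $Z$ records are opened. We show that each fails with probability at most $\delta/(2Z)$. For records that use $\beta_1$, this follows from (3) and (4), with the feature set to zero on days when nothing is recorded.

For the other records, put $\phi=\phi_i(g)$ and $\alpha_\tau=\phi^\top V^{-1}\phi_\tau$. Let $\mu_\tau$ be the noise in entry $\tau$. Then
$$\hat x(g)-x_i[g]=\sum_\tau\alpha_\tau\mu_\tau-\nu\phi^\top V^{-1}\theta_i^*,\qquad\sum_\tau\alpha_\tau^2\le\|\phi\|_{V^{-1}}^2.$$
The bias term is at most $\sigma\|\phi\|_{V^{-1}}$ in absolute value. It therefore suffices to show, for each $g$ and each record length, that
$$\Big|\sum_\tau\alpha_\tau\mu_\tau\Big|>(\beta_0-\sigma)\|\phi\|_{V^{-1}}\tag{6}$$
has probability at most $\delta/(2ZGT)$.

The sequence of points that a scouting record can receive is fixed when the record is opened. Each of $u_i^0+1,u_i^0+2,\dots$ is repeated until its width is at most $s$. The sequence is also fixed for a record that only ever receives one point. In both cases, for a given length, the weights $\alpha_\tau$ are known at opening and the days of the entries are predictable. The Chernoff bound for subgaussian martingales then gives the claim.

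It remains to treat alignment records when the noise is i.i.d. and $\omega=m<\rho$. Scouting is then sequential. Regard it as the first layer, and order the layers $(d,\ell)$ lexicographically after it. Each day of a phase serves one layer, chosen before that day's noise is drawn. The process therefore has the same law if each layer takes its noise vectors, in order, from its own independent i.i.d. list. Run this version without the cutoff at $T$; all its loops are finite.

The brackets $[u_i,v_i]$ at all steps are functions of the scouting list alone. Within a step, the undecided users and their queries on reaching a layer are determined by these brackets and by the estimates of earlier layers. The layer then selects its movers using only widths. Holding points play no part, because observations at them are discarded.

By induction over layers, the features entered in a layer, and the positions in its list that they use, are functions of the lists of earlier layers. Conditionally on those lists, (6) concerns fixed weights and independent noise terms. The same Chernoff bound applies. ∎

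From now on we work on the event of Lemma 2.

**Lemma 3.** *Let $\varepsilon\le\min\{\sigma,B\}$. Suppose each entry of a record was added at a point whose width then exceeded $\varepsilon$. Then the number of entries is at most*
$$\min\Big\{\frac{2m\iota\beta^2}{\varepsilon^2},\ \frac{25\beta^4B^2}{\sigma^2\varepsilon^4}\Big\}.$$
*It is at most $2\beta^2/\varepsilon^2$ if all entries are at one point.*

*Proof.* Each entry contributes at least $\log(1+\varepsilon^2/\beta^2)\ge\varepsilon^2/(2\beta^2)$ to (4). This gives the first bound.

If $\bar\phi$ is the mean of $l$ features in the record, then $V-l\bar\phi\bar\phi^\top$ is positive definite. Hence $\|\bar\phi\|_{V^{-1}}\le l^{-1/2}$, which gives the single-point bound.

By (5), the grid splits into at most $1+4\beta^2B^2/(\sigma^2\varepsilon^2)$ blocks of feature diameter at most $\varepsilon\sqrt\nu/(2\beta)$. After $l$ entries in a block, every point in it has width at most $\varepsilon/2+\beta/\sqrt l$. Each block thus receives at most $1+4\beta^2/\varepsilon^2$ entries. Multiplying the two counts gives the second bound. ∎

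The same calculation shows that a measurement has error at most $\epsilon$.

#### 3) Tracking the target

The *error* of a point $g$ for user $i$ is $|x_i[g]-y_i|$.

**Lemma 4.** *Whenever alignment starts, $u_i<v_i$ and*
$$x_i[u_i]\le y_i\le x_i[v_i],\qquad y_i-2s\le x_i[g]\le y_i+4s\quad\text{for }u_i<g\le v_i.\tag{7}$$
*Outside a further event of probability at most $\delta/2$, the movers on every scouting day have total error at most $(5+4\chi)s$.*

*Proof.* Put $\epsilon=s$ and $P=1$ in the sequential case. We show by induction over phases that, at the first target of a phase,
$$x_i[u_i^0]\le y_i,\qquad x_i[u_i^0+1]\ge y_i-5\epsilon.\tag{8}$$
In phase $0$ this holds because $u_i^0=0$ and $y_i\le s/n\le\epsilon$.

Assume (8). A walk leaves $g$ only if $\tilde x_i[g]<y_i'+s$, in which case $x_i[g+1]\le y_i'+3s$. Targets never decrease, and $y_i'\le y_i+s$. Hence $x_i[v_i]\le y_i+4s$ throughout the phase.

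When a user finishes scouting, $x_i[v_i]\ge\min\{y_i',x_i^*\}$. This is at least the current target. In the parallel case it is also at least each of the next $\lfloor n/P\rfloor$ targets. The definition of $u_i$ gives $x_i[u_i]\le y_i$, and $x_i[g]>y_i-2s$ for $u_i<g<v_i$. This proves (7).

The phase ends with $x_i[u_i]\le y_i$ and $x_i[u_i+1]\ge y_i-2\epsilon$. This follows from (7) in the sequential case, and from the tightening rule in the parallel case. Then $\epsilon$ is halved, and the target rises by at most the new $\epsilon$. So (8) holds in the next phase.

These bounds show that every point posted in a call has consumption in $[y_i-5\epsilon,\ y_i+4s]$. A sequential scouting day has one mover, whose error is at most $5s$. A tightening day has one mover, whose error is at most $4s$.

In a parallel call, say that a point is *high* if its consumption exceeds $y_i+3\epsilon$. When user $i$ receives its slot, the remaining sequence of its walk is fixed and non-decreasing. Cut that sequence into blocks of $N$ entries, and consider the first block that contains a high point. If the user reaches this block, it finishes in the same cycle. Indeed, either its walk stops or its measurement exceeds $y_i+2\epsilon=y_i'+\epsilon$.

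So each user has at most one cycle in which it can receive a high point. The index of that cycle equals the user's random delay plus a quantity fixed before the delay is drawn. Fix a call and a cycle, and let $X_i$ indicate that this is user $i$'s cycle. Given the past, $X_i=1$ with probability at most $1/n$, and $X_i$ is determined as soon as the delay is drawn. Therefore $\mathbb E\exp(\sum_iX_i)\le e^{e-1}$, and
$$\Pr\Big(\sum_iX_i\ge\chi\Big)\le\frac{\delta}{2T^2}.$$
There are at most $T$ calls, each with at most $T$ cycles. Outside an event of probability $\delta/2$, the movers therefore always have total error at most $5\epsilon P+4s\chi=(5+4\chi)s$. ∎

**Lemma 5.** *On every alignment day, the movers have total error at most $8s$. The outputs of an alignment have total error at most $9DHs$.*

*Proof.* Every bracket update is correct, so $x_i[\underline g_i]\le y_i\le x_i[\overline g_i]$ throughout.

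The query of a user who is undecided on entering level $\ell$ has error at most $8\epsilon_\ell$. For $\ell=1$ this is (7). For $\ell>1$, the inconclusive test at the previous level gives error at most $2\epsilon_{\ell-1}$. The $2^\ell$ movers therefore have total error at most $8s$.

In each layer, fewer than $2^\ell$ users retire because of a large width, and their total error is at most $8s$. A user who retires after level $H$ has error at most $2\epsilon_H\le s/n$. A user who is active after depth $D$ has a bracket of length one, and so has error at most $s/n$. The total is at most $(8DH+1)s\le9DHs$. ∎

The holding points in use during a step come from the previous step, whose tolerance was at most $2s$. Their total error for the current target is at most $18DHs+s$. The initial holding points also satisfy this bound. Adding the movers gives
$$\|x^t-y\|_1\le(18DH+6+4\chi)s\le Cs/2=2^{-k-1}r.$$
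Together with Lemma 5, this proves the error bounds in Lemma 1.

#### 4) Length of a phase

*Alignment.* By Lemma 3, a user is sampled $\tilde{\mathcal O}(\omega\sigma^2/\epsilon_\ell^2)$ times in layer $(d,\ell)$ during a phase. To see this when $\omega=\rho$, apply the single-point bound to each of the $J$ records. When $\omega<\rho$, apply the first bound with $\beta_0$ or $\beta_1$.

Each day of the layer supplies $2^\ell$ samples. Since $2^H<4n$, the number of alignment days is
$$\sum_{d,\ell}\frac n{2^\ell}\,\tilde{\mathcal O}\Big(\frac{4^\ell\omega\sigma^2}{s^2}\Big)=\tilde{\mathcal O}\Big(\frac{n^2\omega\sigma^2}{s^2}\Big).\tag{9}$$

*Sequential scouting.* By Lemma 3, each scouting record has at most
$$U=\tilde{\mathcal O}\Big(\frac{\sigma^2}{s^2}\min\Big\{m,\frac{B^2}{s^2}\Big\}\Big)$$
entries, so scouting takes at most $nU$ days. If $\rho\ge n^2$, this equals $\bar nU$. If $\rho\ge m$, then $\omega\ge m$ and $nU$ is covered by (9).

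*Parallel scouting.* Here $\omega=\rho\ge n$ and $\bar n=\sqrt\rho$. If user $i$ walks for $U_i$ days in a call, it holds its slot for at most $n+U_i/N$ cycles. All slots are occupied until the last user is admitted. The number of days in the call is therefore at most
$$2N\Big(\frac{n^2}P+n\Big)+\frac2P\sum_iU_i+2\max_iU_i.$$
A phase has at most $1+2JP/n=\tilde{\mathcal O}(\sqrt\rho)$ calls. Over these calls, each user's $U_i$ sum to at most $U$. Also, $N\le2P^2\beta_0^2/s^2$ and $n/\sqrt\rho\le P\le2n/\sqrt\rho$. The calls thus take
$$\tilde{\mathcal O}\big(n^3\sigma^2/s^2+\sqrt\rho\,U\big)$$
days in total. Tightening takes at most $nDN=\tilde{\mathcal O}(n^3\sigma^2/s^2)$ days. Since $n^3\le n^2\omega$, this completes the proof of Lemma 1.

#### 5) Complete regret bound

In phase $k$ we have $2^{-k-1}\le\lambda\le2^{-k}$. By Lemma 1 and (1), every posted price vector is feasible. This also gives $R_T\le MnBT$.

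The regret on a day of phase $k$ is at most
$$M\lambda(nB+r)\le2MnB2^{-k}=2CM\rho s.$$
For $a\ge0$,
$$s\min\{T,a/s^2\}\le\sqrt{aT},\qquad s\min\{T,a/s^4\}\le a^{1/4}T^{3/4}.$$
Applying these to the length bound in Lemma 1 shows that each of the $K$ phases has regret $\tilde{\mathcal O}(\Psi(\omega))$. After the last phase, $\lambda=2^{-K}\le1/T$. The remaining days therefore add at most $2MnB\le2M\rho\sigma$. ∎

### B. Proof of Theorem 2

#### 1) A common construction

Let $b=B/4$ and $f_i(x)=Mx$. Write $x_{\rm av}=\frac1n\sum_ix_i$ and $Q(x)=\sum_i|x_i-x_{\rm av}|$. Take
$$\bar E=\{x\succeq-r\mathbf 1:\ Q(x)\le4r(1-x_{\rm av}/b)\}.$$
This set is defined by the inequalities $-\kappa x_i\le\zeta$ together with
$$\frac\kappa4\sum_i\Big(\varsigma_i-\varsigma_{\rm av}+\frac{4r}{nb}\Big)x_i\le\zeta\qquad\text{for all }\varsigma\in\{\pm1\}^n.$$
Hence Assumption 4 holds. Since $8r\le b$, every $x\in\bar E$ satisfies
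$$0\le\tfrac12(b-x_{\rm av})\le b-x_i\le\tfrac32(b-x_{\rm av}).\tag{10}$$
In particular, $\bar E$ is compact and $x^*=b\mathbf 1$.

Fix $s\in(0,r]$ and put $\Delta=sb/(16r)$. By (10),
$$x\in\bar E\ \text{ and }\ \max_ix_i\ge b-2\Delta\quad\Longrightarrow\quad Q(x)\le s.\tag{11}$$
We also use the fact that $Q(x)$ is at least the sum of $|x_i-x_{i'}|$ over any collection of disjoint pairs.

Let $\mathcal G$ be the event that all posted prices are feasible and
$$R_T<Mn\Delta T/6=M\rho sT/384.$$
By (10), on $\mathcal G$ there is a day on which every user has $x_i>b-\Delta/4$.

Index prices by $z=-\gamma$. Take an integer $\bar z\le m-1$ and positive weights $\pi_0,\dots,\pi_{\bar z}$ that sum to one. Let signature $k$ rise linearly from $0$ to $L\sqrt{\pi_k}$ on $[k-1,k]$ and be constant on either side. Let any remaining signatures be zero. Then add $(z-\bar z)^+$ to all $m$ signatures.

A piecewise linear response with increment $e_k\ge0$ on $[k-1,k]$ has coefficients $e_k/(L\sqrt{\pi_k})$. It satisfies the bound $S$ provided that
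$$\sum_ke_k^2/\pi_k\le B^2.\tag{12}$$
All responses below exceed $b$ at $\bar z$. Feasible prices thus have $z_i<\bar z$, so the bound $L$ holds. We may also assume that the policy never posts $z_i>\bar z$, since posting $\bar z$ instead already makes $\mathcal G$ fail.

#### 2) The cost of alignment

**Lemma 6.** *Let $d=\min\{m-1,\lfloor\rho/6400\rfloor\}$ and*
$$s=\min\Big\{r,\ \frac{n\sigma}{4000}\sqrt{\frac d{T\log(200nm)}}\Big\}.$$
*For every policy, some instance has $\Pr(\mathcal G)<0.9$.*

*Proof.* Put $\varepsilon=100s/n$ and $\alpha=2\Delta/d$. Since $\Delta/\varepsilon=\rho/6400\ge\max\{d,4\}$, we have $\alpha\ge2\varepsilon$ and $\varepsilon\le\Delta/4$.

Draw independent uniform signs $\xi_{ik}$. Take $\bar z=d$, and let user $i$ consume
$$b-\Delta+k\alpha+\varepsilon\xi_{ik}$$
at $z=k$, for $k=0,\dots,d$. The increments are nonnegative. With $\pi_0=1/2$ and $\pi_k=1/(2d)$ for $k\ge1$, the sum in (12) is at most $2b^2+32\Delta^2\le B^2$.

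Let $N_0=48T/d$. Before each day, let $n_k$ be the number of earlier user-days with $z_i>k-1$. Let $F$ be the largest $k\in\{0,\dots,d\}$ with $n_k\ge nN_0/4$, or $-1$ if there is none. Call the day *bold* if at least $n/2$ users receive $z_i\ge F+1$.

*Step 1: on $\mathcal G$ some day is bold.* Suppose that every day is feasible and none is bold. On any day, match each user with $z_i\ge F+1$ to a distinct user with $z_{i'}<F+1$. Such a pair has $x_i-x_{i'}\ge\alpha(z_i-F-1)-2\varepsilon$. If there is any pair, (11) applies. Therefore
$$\alpha\sum_i(z_i-F-1)^+\le s+n\varepsilon\le n\alpha.$$

Consider the potential $\Phi=\sum_{k=0}^d\min\{n_k,nN_0/4\}$. Only its terms with $k>F$ can grow. In one day it grows by at most
$$\sum_i\big[(z_i-F-1)^++2\big]\le3n.$$
Since $n_k$ is non-increasing in $k$, we have $\Phi\ge(F+1)nN_0/4$. Thus $F+1\le12T/N_0=d/4$ on every day. Every day then has a user with
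$$x_i\le b-\Delta+\alpha d/4+\varepsilon\le b-\Delta/4,$$
so $\mathcal G$ fails.

*Step 2: few samples leave a sign uncertain.* Let $\Lambda_{ik}$ be the running log-likelihood ratio of the true signs against the same signs with $\xi_{ik}$ flipped. The flip changes the mean only on days with $z_i>k-1$, and then by at most $2\varepsilon$.

Over the first $\lfloor N_0\rfloor$ such days, $\Lambda_{ik}$ is a martingale with conditionally Gaussian increments plus a drift. The total conditional variance is at most
$$v=\frac{4\varepsilon^2N_0}{\sigma^2}\le\frac1{8\log(200nm)},$$
and the drift is at most $v/2$. By the maximal inequality, $|\Lambda_{ik}|$ exceeds $1$ during this period with probability at most $2e^{-1/(8v)}$. There are at most $nm$ pairs $(i,k)$. So with probability at least $0.99$, this happens for none of them.

*Step 3: the first bold day is risky.* On that day, fewer than $n/4$ users have had more than $N_0$ earlier days with $z_i>F$. We can therefore select, as a function of the history, a set $I$ of $\lceil n/4\rceil$ users who have had at most $N_0$ such days and now receive $z_i\ge F+1$. Match them to distinct users outside $I$. For $i\in I$, let $k_i\ge F+1$ be an integer nearest to $z_i$.

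Condition on the history and on all signs other than the $\xi_{ik_i}$ with $i\in I$. The likelihood factors over users. The conditional log-odds of $\xi_{ik_i}$ therefore has magnitude $|\Lambda_{ik_i}|$, which is determined by the conditioning. By Step 2, the probability that a bold day occurs and one of these magnitudes exceeds $1$ is at most $0.01$.

When none exceeds $1$, each of these signs takes each value with conditional probability more than $1/4$. The two possible values of $x_i$ differ by at least $\varepsilon$. So, with probability at least $1/4$, user $i$ is at least $\varepsilon/2$ away from its partner.

Let $X\le|I|$ be the number of users in $I$ for which this happens. Its conditional mean is at least $|I|/4$, so $X\ge|I|/8$ with probability at least $1/7$. In that case $Q(x)\ge n\varepsilon/64>s$, and the day is infeasible by (11).

Averaged over the signs, $\Pr(\mathcal G)\le0.01+6/7<0.9$. ∎

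#### 3) The cost of scouting

**Lemma 7.** *Let*
$$s=\tfrac1{60}\min\big\{r,\ \sigma\sqrt{\bar nm/T},\ \bar n^{1/4}\sqrt{\sigma B}\,T^{-1/4}\big\}.$$
*For every policy, some instance has $\Pr(\mathcal G)<0.9$.*

*Proof.* Let $d=\min\{m-2,\lfloor b^2/(3s^2)\rfloor\}$. Then $d\ge\min\{m/3,B^2/(96s^2)\}$, which gives
$$s^2\le\frac{\bar nd\sigma^2}{850\,T}.\tag{13}$$

Take $\bar z=d+1$. In the *null* instance, user $i$'s response rises to $b-2\Delta+i\Delta/n$ on $[-1,0]$, is flat on $[0,d]$, and rises by $b$ on $[d,d+1]$. For $(i,k)\in[n]\times[d]$, *alternative $(i,k)$* adds an increment $3s$ on $[k-1,k]$ for user $i$. With $\pi_0=\pi_{d+1}=1/3$ and the other weights equal to $1/(3d)$, the sum in (12) is at most $6b^2+27ds^2\le B^2$.

Suppose $l$ users are on their flat parts on a feasible day of the null instance. Pair the lower half of them with the upper half, in order. By (11),
$$\frac{l^2-1}4\cdot\frac\Delta n\le s.$$
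Since $s/\Delta=64n/\rho$, it follows that $l\le1+16n/\sqrt\rho\le17n/\bar n$.

Assume that $\Pr_0(\mathcal G)\ge0.9$ under the null instance, since otherwise we are done. Let $t_{ik}$ be the first day with $z_i\ge k$. Let $N_{ik}$ be the number of earlier days with $z_i>k-1$. On $\mathcal G$, every $t_{ik}$ is at most $T$, and $\sum_{i,k}N_{ik}\le17nT/\bar n$. At least half of the pairs then have $N_{ik}\le N_1:=34T/(\bar nd)$. Hence, for some fixed pair, the event
$$\mathcal A=\{t_{ik}\le T,\ \ N_{ik}\le N_1,\ \ \text{the prices on day }t_{ik}\text{ are feasible for the null instance}\}$$
has $\Pr_0(\mathcal A)\ge0.45$.

Stop the process just before the observation on day $t_{ik}$, just before an observation that would make $N_{ik}$ exceed $N_1$, or at the horizon, whichever comes first. The stopped history determines $\mathcal A$. By the chain rule and (13), the Kullback–Leibler divergence between its laws under the null instance and alternative $(i,k)$ is at most
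$$N_1\frac{(3s)^2}{2\sigma^2}\le0.18.$$
Pinsker's inequality gives $\Pr_{ik}(\mathcal A)\ge0.15$.

On $\mathcal A$, consider day $t_{ik}$. Under the null instance, user $i$ consumes at least $b-2\Delta$, so by (11) it is within $s$ of every other user. Under the alternative it consumes $3s$ more, while the others are unchanged. Then $Q(x)\ge2s$, and the day is infeasible by (11). Thus $\Pr_{ik}(\mathcal G)\le0.85$. ∎

To prove Theorem 2, apply whichever of Lemmas 6 and 7 has the larger $s$. The regret threshold is $M\rho sT/384$. The stated bound follows because $\rho r=nB$ and, in Lemma 6, $d\ge\min\{m,\rho\}/12800$. ∎

### C. Proof of Theorem 3

#### 1) The algorithm is well defined and safe

Work on the event that (3) holds for every user with $\delta'=\delta/n$. Suppose that all earlier prices were feasible. By (4), $\|\theta_i^*-\hat\theta_i\|_{V_i}<\beta_2$. Positive vectors are dense in $\Theta_i$, so $\check\theta_i$ exists. Both $x_i(\gamma)$ and $\check x_i(\gamma)$ lie in $[0,S\|h_i(\gamma)\|]$. Hence
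$$|x_i(\gamma)-\check x_i(\gamma)|\le w_i(\gamma)\quad\text{for all }\gamma.$$

The features of a user are totally ordered, so
$$\|h_i(\gamma)-h_i(\gamma')\|_1\le\frac{|\check x_i(\gamma)-\check x_i(\gamma')|}{\min_k\check\theta_{ik}}.$$
Thus $h_i(\gamma)$ and $w_i(\gamma)$ are continuous functions of $\check x_i(\gamma)$.

The function $\check f_i$ is finite and concave on $\mathbb R$. At $y\ge\check x_i(\Gamma)$, its supergradients are exactly the prices $\gamma\in(0,\Gamma]$ with $\check x_i(\gamma)=y$. It is therefore strictly concave on that range.

For $\lambda\in[0,1]$, the set $Y_\lambda$ is compact and contains $\check x(\gamma^0)$. A nonempty polyhedron with a fixed constraint matrix is Lipschitz in its right-hand side, in Hausdorff distance [16]. Hence the unique maximizer $y(\lambda)$ is continuous in $\lambda$, and so is $W(\lambda)$. The first-order optimality condition supplies the supergradient required in step 5.

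If step 4 finds a $\lambda$, then
$$Ax^t\preceq Ay(\lambda)+\kappa W(\lambda)\mathbf 1\preceq c.$$
Otherwise the feasible price vector $\gamma^0$ is posted. By induction, all posted prices are feasible.

#### 2) Regret on one day

Let $\gamma$ be the posted prices. Put $w=(w_i(\gamma_i))_i$, $W=\|w\|_1$ and $y=\check x(\gamma)$. By (2), the regret on this day is at most $\gamma^\top(x^*-x^t)$. If $W>r/2$, this is at most $\Gamma nB\le2\Gamma\rho W$.

Suppose that $W\le r/2$. Then step 4 found a $\lambda$, because otherwise $W=W(2)>r$. By minimality and continuity, $W=r\min\{\lambda,1\}$. So $\lambda=W/r\le1/2$. Define
$$z=(1-2\lambda)(x^*+w)+2\lambda\check x(\gamma^0).$$
Then
$$Az\preceq(1-2\lambda)c+\kappa W\mathbf 1+2\lambda(c-\zeta\mathbf 1)=c-\lambda\zeta\mathbf 1.$$

If $y_i=\check x_i(\Gamma)$, then $w_i=w_i(\Gamma)$. In that case $x_i^*+w_i\ge x_i(\Gamma)+w_i\ge\check x_i(\Gamma)$, and so $z_i\ge\check x_i(\Gamma)$. It follows that a short enough move from $y$ toward $z$ stays in $Y_\lambda$. Hence $\gamma^\top(z-y)\le0$.

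Since $z\succeq(1-2\lambda)x^*$,
$$\gamma^\top(x^*-x^t)\le\gamma^\top(x^*-z)+\gamma^\top(y-x^t)\le2\lambda\Gamma nB+\Gamma W=\Gamma(2\rho+1)W.$$

#### 3) Complete regret bound

Fix a user, and let $\psi_t=\|h_i(\gamma_i^t)\|_{V_i^{-1}}$, evaluated before day $t$. By (4), $\sum_t\min\{\psi_t^2,1\}\le2m\iota$. The width on day $t$ is at most $2\beta_2\psi_t$ if $\psi_t\le1$, and at most $B$ otherwise. The Cauchy–Schwarz inequality gives
$$\sum_tw_i(\gamma_i^t)\le2\beta_2\sqrt{2m\iota T}+2Bm\iota.$$
Summing over users proves the upper bound.

For Remark 2, the path satisfies $Ay(\lambda)\preceq c-\lambda\zeta\mathbf 1$ and is attained by finite prices for $\lambda>0$. The function $W$ extends continuously to $\lambda=0$, and $W(0)>0$ because $x^*\ne0$. Safety follows as above. Take $\lambda=1$ when $\gamma^0$ is posted by default. Then $\lambda\le W/r$ in all cases, and the daily regret is at most
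$$M(\lambda nB+W)\le M(\rho+1)W.$$
The only probabilistic input is (3), applied to each user separately.

#### 4) Lower bound

In the instances of Appendix B, relabel prices by a decreasing homeomorphism from $z\in[-1,\infty)$ onto $\gamma\in(0,\Gamma]$ that sends $\bar z$ to $\Gamma/2$. Assumption 5 holds with $\gamma^0=\Gamma\mathbf 1$ and $\Theta_i=\{\theta\succeq0:\|\theta\|\le S\}$. Define the utilities from the true responses as in step 2 of Algorithm 2.

Consumption $b$ is induced by a price of at least $\Gamma/2$. By (2), every feasible consumption satisfies
$$f_i(b)-f_i(x_i)\ge\frac\Gamma2(b-x_i).$$
On feasible days, the SUM regret is therefore at least the SPR regret with $M=\Gamma/2$, and Lemmas 6 and 7 apply. ∎
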